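# EXACT CONVERGENCE RATES IN THE REGULARIZATION OF A SYSTEM OF MONOTONE ILL-POSED EQUATIONS UNDER AN ADJOINT CONE CONDITION IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, in Hilbert spaces, the best exponent in a convergence rate theorem of Huong, Kim and Thuy. The theorem concerns one continuously differentiable monotone equation and $N$ inverse-strongly monotone equations, the latter weighted by $\alpha^\mu$. It assumes a source condition and a cone condition with constant $\tau$, both written with the adjoint of the derivative. Under these assumptions we show that the exponent $\mu/2$ of the regularization error improves to $\min\{\frac12,\frac{1+\mu}{2}\theta(\tau)\}$, and to no larger number. Here $\theta$ is an explicit function which decreases from $1$ to $\frac12$ on $1\le\tau\le2$. If the first mapping is linear, the best exponent is $\frac12+\mu(\theta(\tau)-\frac12)$, with a logarithmic factor in the upper bound at $\tau=1$. The proofs rest on a resolvent estimate for monotone operators satisfying $\|(T-T^*)h\|\le\tau\|Th\|$. For $1<\tau<2$, an operator built from the finite Hilbert transform is extremal.

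*2010 Mathematics Subject Classification.* 47J06, 47H05, 47B44, 65J20.

*Key words and phrases.* monotone mapping, Browder–Tikhonov regularization, adjoint source condition, cone condition, lower bound.

## 1. Introduction

Several indirect measurements of one unknown element lead to a system
$$A_i(x)=f_i,\qquad i=0,1,\dots,N, \tag{1.1}$$
of which only data $f_i^\delta$ with $\|f_i^\delta-f_i\|\le\delta$ are available. For monotone mappings, such a system can be regularized by adding its equations with suitable weights. Buong [4] did this for potential mappings, and a parameter choice for that case was studied in [5].

In 2018, Huong, Kim and Thuy [11] treated a monotone mapping $A_0$ together with inverse-strongly monotone mappings $A_1,\dots,A_N$ in Banach spaces. In a Hilbert space their regularized solution $x_\alpha^\delta$ is defined by
$$A_0(x)+\alpha^\mu\sum_{i=1}^N\big(A_i(x)-f_i^\delta\big)+\alpha(x-x^+)=f_0^\delta,\qquad 0<\mu<1, \tag{1.2}$$
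and $\alpha=\alpha(\delta)$ is chosen by the residual principle
$$\alpha\|x_\alpha^\delta-x^+\|=K\delta^p,\qquad 0<p<1. \tag{1.3}$$
Their Theorem 4.4 assumes that $A_0$ is continuously Fréchet differentiable and that, for a solution $x^0$, some $\omega$, and all $y$ near $x^0$,
$$\|A_0(y)-f_0-[A_0'(x^0)]^*(y-x^0)\|\le\tau\|A_0(y)-f_0\|,\qquad x^0-x^+=[A_0'(x^0)]^*\omega. \tag{1.4}$$
In a Hilbert space its conclusion is the rate $O(\delta^\gamma)$ with $\gamma=\min\{1-p,\mu p/2\}$. We ask how far this exponent can be raised.

The inequality in (1.4) differs from the usual tangential cone condition [9] by the adjoint. It therefore restricts even a linear operator, for which $\tau$ measures the asymmetry.

For a single linear monotone equation and $x^0-x^+$ in the range of the adjoint, two extreme cases are understood. Self-adjoint operators give the rate $\delta^{1/2}$, which is the saturation rate [17]. General monotone operators give $\delta^{1/3}$; see [10, 14], which also cover nonlinear mappings. Plato, Mathé and Hofmann [18] showed that this exponent cannot be improved; see also [3, 16]. Using a theorem of Kato [12], they also proved that the method is order optimal for adjoint source conditions of every order below $\frac12$. To our knowledge, the transition between the two cases under (1.4) has not been determined.

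We show that it is governed by the continuous nonincreasing function
$$\theta=\theta(\tau)=\begin{cases}1,&0<\tau\le1,\\[1mm] \dfrac{3\pi-2\phi}{2\pi+4\phi},\quad \phi=\arcsin\dfrac\tau2,&1<\tau<2,\\[2mm] \dfrac12,&\tau\ge2.\end{cases} \tag{1.5}$$
Put
$$\nu=\min\Big\{\frac12,\ \frac{1+\mu}{2}\,\theta\Big\},\qquad \nu_L=\frac12+\mu\Big(\theta-\frac12\Big). \tag{1.6}$$
All of the following results are in Hilbert spaces.

1. Under the assumptions of [11, Theorem 4.4], the error is at most $C(\alpha^\nu+\delta/\alpha)$ for $\alpha\le1$. Thus (1.3) gives the exponent $\min\{1-p,\nu p\}$, and $\nu>\mu/2$ always.
2. For all $\tau,\mu,N$, the number $\nu$ cannot be increased. No choice of $\alpha$ guarantees an exponent in $\delta$ larger than $\nu/(1+\nu)$ on this class.
3. If $A_0$ is linear, the same holds with $\nu_L$ in place of $\nu$. The upper and lower bounds then agree up to constants, except for a logarithm at $\tau=1$.
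4. For a single linear equation and $1<\tau<2$, the threshold $\frac12$ of [18] moves to exactly $\theta(\tau)$.

The proof in [11] applies the cone condition without the adjoint. Our first result proves the rate of [11], in Hilbert spaces, under the condition as stated there. Remark 6.1 settles the version without the adjoint as well.

We borrow two ideas. Conjugation by complex powers of a positive operator is the classical route to inequalities of Heinz type. Our extremal operator is in the spirit of McIntosh's counterexample to the Kato square root problem [15]; see also [2].

The paper is arranged as follows. Section 2 fixes notation, and Section 3 gives the basic properties of the method. Section 4 contains the resolvent estimate and the extremal operator. The convergence rates are proved in Section 5, and the lower bounds in Section 6.

## 2. Preliminaries

Let $H$ be a real Hilbert space. Linear operators are bounded, and are extended to the complexification of $H$ when necessary. The letters $c,C$ denote positive constants which do not depend on $\alpha,\delta,\eta,\sigma$ or on running indices.

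**Definition 2.1.** A mapping $A:H\to H$ is *monotone* if $\langle A(x)-A(y),x-y\rangle\ge0$ for all $x,y$. It is *$\lambda$-inverse strongly monotone*, $\lambda>0$, if this quantity is at least $\lambda\|A(x)-A(y)\|^2$.

For a linear monotone operator $T$ we write
$$P=\tfrac12(T+T^*)\ge0,\qquad Q=\tfrac12(T-T^*),\qquad |T|=(T^*T)^{1/2}.$$
We have $\overline{\mathcal R(T)}=\overline{\mathcal R(T^*)}$. For $\eta>0$ we also have $\|Th\|\le\|(T+\eta I)h\|$ and $\|(T+\eta I)^{-1}T\|\le1$.

**Definition 2.2.** For $\tau>0$, $\mathcal M_\tau$ is the class of linear monotone operators $T$ such that $\|(T-T^*)h\|\le\tau\|Th\|$ for all $h$.

If $T\in\mathcal M_\tau$, then $T+\eta I\in\mathcal M_\tau$ for $\eta>0$. We use three known facts.

(a) *Douglas' lemma* [6]. If $\|X^*h\|\le C\|Y^*h\|$ for all $h$, then $X=YZ$ with $Z$ bounded.

(b) *The Heinz inequality* (see [13]). If $X,Y\ge0$ and $\|Xh\|\le\|Yh\|$ for all $h$, then $\|X^sh\|\le\|Y^sh\|$ for $0<s\le1$.

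(c) *The Mellin symbol of the Cauchy integral* (see [7]). We have
$$\frac1\pi\,\mathrm{p.v.}\!\int_0^\infty\frac{y^{z-1}}{1-y}\,dy=\cot\pi z,\qquad 0<\operatorname{Re}z<1. \tag{2.1}$$
For $0<\beta<1$, the operator $f\mapsto\frac1\pi\,\mathrm{p.v.}\!\int_0^\infty(x/y)^{\beta/2}\frac{f(y)}{x-y}\,dy$ is bounded on $L^2(0,\infty)$. The Mellin transform turns it into multiplication by (2.1) at $z=\frac{1-\beta}2+i\xi$, that is, by $\tan(\frac{\pi\beta}{2}-i\pi\xi)$, $\xi\in\mathbb R$.

For $0<\phi<\pi/2$ put
$$t=\tan\phi,\qquad r=\frac{t}{\cos\phi},\qquad D=\{w\in\mathbb C:|w-t^2|\le r\},\qquad W(w)=\frac{t+iw}{t-iw}.$$
Since $r^2=t^2+t^4$, the disc $D$ contains $0$ in its interior, does not contain $-1$, and meets the imaginary axis in $[-it,it]$.

**Lemma 2.3.** *A linear operator $B$ satisfies $\|Bg\|\le\sin\phi\,\|g+Bg\|$ for all $g$ if and only if $\|B-t^2I\|\le r$. Moreover,*
$$W(w)=\frac{t^2-|w|^2+2it\operatorname{Re}w}{|t-iw|^2},\qquad \operatorname{Re}\big(e^{-i\phi}W(w)\big)=\cos\phi\,\frac{r^2-|w-t^2|^2}{|t-iw|^2}. \tag{2.2}$$

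*Proof.* Expanding the squares gives
$$\|Bg\|^2-\sin^2\phi\,\|g+Bg\|^2=\cos^2\phi\,\big(\|Bg-t^2g\|^2-r^2\|g\|^2\big).$$
The first formula in (2.2) follows on multiplying numerator and denominator by $t+i\bar w$. The second follows from the first. $\square$

## 3. Problem and method

Fix $N\ge1$ and $\mu\in(0,1)$.

**Definition 3.1.** The system (1.1), with a solution $x^0$ and a point $x^+\ne x^0$, is *$\tau$-admissible* if the following conditions hold:

(i) $A_0:H\to H$ is monotone and continuously Fréchet differentiable;

(ii) $A_i:H\to H$ is $\lambda_i$-inverse strongly monotone for $i=1,\dots,N$;

(iii) both conditions in (1.4) are satisfied.

For such a system put $\varepsilon=\alpha^\mu$, $T=A_0'(x^0)$, $u=x^0-x^+=T^*\omega$, and
$$F(h)=A_0(x^0+h)-f_0,\qquad G(h)=\sum_{i=1}^N\big(A_i(x^0+h)-f_i\big).$$
By the Cauchy–Schwarz inequality, $G$ is $\lambda$-inverse strongly monotone with $\lambda^{-1}=\sum_i\lambda_i^{-1}$. By the Browder–Minty theorem [1], for each $g\in H$ the equation
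$$F(h)+\varepsilon G(h)+\alpha h=-\alpha g \tag{3.1}$$
has a unique solution $h[g]$. We have $h[0]=0$, and the solution of (1.2) with exact data is $x_\alpha=x^0+h[u]$. Define a pseudometric on $H$ by
$$d(g,g')^2=\|h[g]-h[g']\|^2+\frac{\varepsilon\lambda}{\alpha}\,\|G(h[g])-G(h[g'])\|^2 .$$

**Lemma 3.2.** *Let the system be $\tau$-admissible and let $0<\alpha\le1$. Then the following statements hold.*

(1) *$T\in\mathcal M_\tau$, and $\|T^*h\|\le(1+\tau)\|F(h)\|$ for $h$ near $0$.*

(2) *$d(g,g')^2\le|\langle g-g',h[g]-h[g']\rangle|$. In particular $d(g,g')\le\|g-g'\|$ and $\|x_\alpha^\delta-x_\alpha\|\le(N+1)\delta/\alpha$.*

(3) *$\|F(h[g])\|\le2\alpha\|g\|+\sqrt{\alpha\varepsilon/\lambda}\;d(g,0)$.*

(4) *As $\alpha\to0$, $h[g]\to0$ uniformly for $g$ in compact subsets of $\overline{\mathcal R(T)}$. In particular $x_\alpha\to x^0$.*

*Proof.* (1) The derivative of a monotone mapping is monotone. Put $y=x^0+sh$ in (1.4), divide by $s$, and let $s\downarrow0$. This gives $T\in\mathcal M_\tau$. The second assertion follows from (1.4) and the triangle inequality.

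(2) Subtract the equations (3.1) for $g$ and $g'$, and take the inner product with $h[g]-h[g']$. For the last assertion, note that $x_\alpha^\delta=x^0+h[g]$ with
$$g=u-\alpha^{-1}\Big(f_0^\delta-f_0+\varepsilon\sum_{i=1}^N(f_i^\delta-f_i)\Big).$$

(3) This follows from (3.1) and $\|h[g]\|\le\|g\|$.

(4) Let $q\in H$. Substitution into (3.1) shows that $-\alpha q=h[g_\alpha]$, where $g_\alpha\to Tq$ as $\alpha\to0$. Hence $\|h[Tq]\|\le\alpha\|q\|+\|g_\alpha-Tq\|\to0$. Since all the maps $g\mapsto h[g]$ are nonexpansive, the convergence extends uniformly to compact subsets of $\overline{\mathcal R(T)}$. This closure contains $u$. $\square$

Monotonicity gives $\|x_\alpha-x^+\|\le\|z-x^+\|$ for every solution $z$ of (1.1). So $x^0$ is the $x^+$-minimum norm solution.

**Lemma 3.3.** *Let the system be $\tau$-admissible, $K>0$ and $0<p<1$. For small $\delta$, equation (1.3) has solutions $\alpha(\delta)$ with $\alpha(\delta)\to0$. Every such family satisfies $\alpha(\delta)/\delta^p\to K/\|u\|$.*

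*Proof.* The left side of (1.3) is continuous in $\alpha$ [11, Lemma 4.2]. By Lemma 3.2, it equals $\alpha(\|u\|+o(1))+O(\delta)$ as $\alpha\to0$, uniformly in the data. Since $\delta=o(\delta^p)$, it crosses $K\delta^p$ between $K\delta^p/(2\|u\|)$ and $2K\delta^p/\|u\|$. The same expansion gives the limit. $\square$

From now on, $\alpha(\delta)$ denotes such a family.

## 4. Resolvent estimate and an extremal operator

We first show that an operator in $\mathcal M_\tau$, $\tau<2$, remains monotone in certain weighted norms.

**Lemma 4.1.** *Let $0<\phi<\pi/2$ and $T\in\mathcal M_{2\sin\phi}$, and suppose that $P$ is invertible. If*
$$0\le\kappa\le\min\Big\{\frac12,\ \frac{\pi-2\phi}{\pi+2\phi}\Big\},$$
*then $P^{-\kappa-1/2}\,T\,P^{\kappa-1/2}$ is monotone.*

*Proof.* Put $B=QP^{-1}$, so that $T=(I+B)P$. The assumption $\|Qh\|\le\sin\phi\,\|Th\|$ and Lemma 2.3 give
$$\|B-t^2I\|\le r. \tag{4.1}$$
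Consider the entire family
$$\Theta_\zeta=P^{\zeta-1/2}\,Q\,P^{-\zeta-1/2},\qquad\zeta\in\mathbb C .$$
The operator $\Theta_0$ is skew-adjoint and similar to $\Theta_{1/2}=B$. Its spectrum therefore lies in $D\cap i\mathbb R=[-it,it]$, and so $\|\Theta_0\|\le t$.

Fix a unit vector $g$ and put $b(\zeta)=\langle\Theta_\zeta g,g\rangle$. The operators $P^{i\xi}$, $\xi\in\mathbb R$, are unitary. Hence $b$ is bounded on the strip $0\le\operatorname{Re}\zeta\le\frac12$, and
$$b(i\xi)\in[-it,it],\qquad b(\tfrac12+i\xi)\in D .$$
By the three lines theorem applied to $b-t^2$, the function $b$ maps the strip into $D$.

By (2.2), the function $U=\arg W$ is harmonic in the interior of $D$, with values in $(\phi-\frac\pi2,\phi+\frac\pi2)$. It vanishes on the segment $(-it,it)$. For $0<\varrho<1$, the set $\varrho D$ is compact in the interior of $D$. Thus $U(\varrho b(\zeta))$ is bounded and continuous on the strip and harmonic inside. It is zero on the left boundary line and at most $\frac\pi2+\phi$ on the right one. The Phragmén–Lindelöf principle yields
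$$U(\varrho b(\kappa))\le2\kappa\Big(\frac\pi2+\phi\Big)\le\pi-2\phi. \tag{4.2}$$

Now let $w$ be an interior point of $D$ with $\operatorname{Re}w>1$. By (2.2), $0<U(w)<\pi$ and
$$\cot U(w)=\frac{t^2-|w|^2}{2t\operatorname{Re}w}<\frac{t^2-1}{2t}=\cot(\pi-2\phi).$$
Hence $U(w)>\pi-2\phi$. Comparing with (4.2) and letting $\varrho\to1$, we obtain $\operatorname{Re}b(\kappa)\le1$.

Thus $I-\Theta_\kappa$ is monotone. Its adjoint is $I+\Theta_{-\kappa}=P^{-\kappa-1/2}TP^{\kappa-1/2}$. $\square$

**Theorem 4.2.** *Let $T\in\mathcal M_\tau$ and $0<\eta\le1$. Then*
$$\|(T+\eta I)^{-1}T^*\|\le\begin{cases}C\eta^{\theta-1},&\tau\ne1,\\ C\log(2/\eta),&\tau=1.\end{cases} \tag{4.3}$$
*If $1<\tau<2$, $0<s\le1$ and $s\ne\theta$, then also*
$$\eta\,\|(T+\eta I)^{-1}|T|^s\|\le C\eta^{\min\{s,\theta\}}. \tag{4.4}$$

*Proof.* Write $T_\eta=T+\eta I$ and $P_\eta=P+\eta I$. The operator
$$Y_0=P_\eta^{1/2}T_\eta^{-1}P_\eta^{1/2}$$
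is the inverse of the identity plus a skew-adjoint operator. Hence $\|Y_0\|\le1$.

If $\tau<1$, then $(1-\tau)\|Th\|\le\|T^*h\|\le\|T_\eta^*h\|$, and (4.3) follows by taking adjoints. If $\tau\ge2$, we use $T^*=2P-T$, $\|T_\eta^{-1}T\|\le1$ and
$$\|T_\eta^{-1}P\|=\|P_\eta^{-1/2}Y_0P_\eta^{-1/2}P\|\le\eta^{-1/2}\|P\|^{1/2}.$$

Let $1\le\tau<2$. Put $\phi=\arcsin(\tau/2)$ and $\kappa=\theta-\frac12=\frac{\pi-2\phi}{\pi+2\phi}\le\frac12$. We apply Lemma 4.1 to $T_\eta$ and take the inverse. This shows that
$$Y=P_\eta^{1-\theta}\,T_\eta^{-1}P_\eta^{\theta}=P_\eta^{-\kappa}Y_0P_\eta^{\kappa}$$
is monotone.

Let $\sigma_j=2^j\eta$, and let $\Pi_j$ be the spectral projection of $P_\eta$ for $[\sigma_j,2\sigma_j)$. Here $0\le j\le m$, where $\sigma_m\le\|P_\eta\|<2\sigma_m$. For $i\ge j$,
$$\|\Pi_iY\Pi_j\|\le\sigma_i^{-\kappa}(2\sigma_j)^\kappa\le\sqrt2 .$$
The operator $Y+Y^*$ is nonnegative, and its diagonal blocks have norm at most $2\sqrt2$. By the Cauchy–Schwarz inequality for its quadratic form, all its blocks have norm at most $2\sqrt2$. For $i<j$ we have
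$$\Pi_iY\Pi_j=\Pi_i(Y+Y^*)\Pi_j-(\Pi_jY\Pi_i)^*.$$
Therefore $\|\Pi_iY\Pi_j\|\le3\sqrt2$ for all $i,j$. Since $T_\eta^{-1}P_\eta^s=P_\eta^{\theta-1}YP_\eta^{s-\theta}$, it follows that
$$\|T_\eta^{-1}P_\eta^s\|^2\le C\sum_{i=0}^m\sigma_i^{2(\theta-1)}\sum_{j=0}^m\sigma_j^{2(s-\theta)}. \tag{4.5}$$

By (4.1) for $T_\eta$, we have $\||T|h\|\le\|T_\eta h\|\le C\|P_\eta h\|$. The Heinz inequality then gives $\|P_\eta^{-s}|T|^s\|\le C$. So (4.5) also bounds $\|T_\eta^{-1}|T|^s\|^2$.

If $\theta<1$ and $s\ne\theta$, both sums in (4.5) are geometric, and we obtain (4.4). If $\theta=s=1$, each sum equals $m+1\le C\log(2/\eta)$. Finally, $\|T_\eta^{-1}T^*\|\le\|T_\eta^{-1}|T|\|$ by the polar decomposition, which gives (4.3). $\square$

**Theorem 4.3.** *Let $1<\tau<2$, $\phi=\arcsin(\tau/2)$ and $\beta=\frac12+\frac\phi\pi$. On $L^2(0,1)$ define*
$$(Tf)(x)=x^\beta f(x)+\frac{\tan\phi}{\pi}\,\mathrm{p.v.}\!\int_0^1\frac{(xy)^{\beta/2}}{x-y}\,f(y)\,dy,\qquad u_0(x)=x^\beta .$$
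*Then $T\in\mathcal M_\tau$ and $u_0\in\mathcal R(T^*)$. For every $0<\sigma\le\frac12$ there is a unit vector $v_\sigma$ with*
$$\|T^*v_\sigma\|\le C_0\sigma,\qquad\|Tv_\sigma\|\le C\sigma^\theta,\qquad\langle Tv_\sigma,v_\sigma\rangle\ge\sigma,\qquad\langle u_0,v_\sigma\rangle\ge c\sigma^\theta, \tag{4.6}$$
*where $C_0$ does not depend on $\sigma$. Consequently,*
$$\|(T+\eta I)^{-1}u_0\|\ge c\,\eta^{\theta-1},\qquad0<\eta\le2. \tag{4.7}$$

*Proof.* The integral term is skew-adjoint. Hence $P$ is multiplication by $x^\beta$, and $T$ is monotone. We have $Q=BP$, where $B$ is $t$ times the compression to $L^2(0,1)$ of the operator in fact (c).

Before compression, $B$ has the symbol $w(\xi)=t\tan\zeta$ with $\zeta=\frac{\pi\beta}2-i\pi\xi$. Now $W(t\tan\zeta)=e^{2i\zeta}$ has argument $\pi\beta=\frac\pi2+\phi$. By (2.2), $w(\xi)$ lies on the boundary of $D$. Therefore $\|B-t^2I\|\le r$. Lemma 2.3 with $g=Ph$ shows that $T\in\mathcal M_\tau$.

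Since $r<1+t^2$, the operator $I+B$ is invertible. From $T^*=P(I+B^*)$ we get $\mathcal R(T^*)=\mathcal R(P)$, which contains $u_0$.

Next we find a fixed vector of $B$. Put $a=\phi/\pi\in(\frac16,\frac12)$ and $\Phi(x)=x^{a-1}(1-x)^{-a}$. Under the substitutions $x=X/(1+X)$ and $y=Z/(1+Z)$, we have $\Phi(x)=(1+X)X^{a-1}$, and (2.1) gives
$$\frac1\pi\,\mathrm{p.v.}\!\int_0^1\frac{\Phi(y)}{x-y}\,dy=\frac{1+X}\pi\,\mathrm{p.v.}\!\int_0^\infty\frac{Z^{a-1}}{X-Z}\,dZ=\Phi(x)\cot\phi .$$
By (1.5), $\beta(1-\theta)=\frac32a-\frac14>0$. Hence
$$g(x)=x^{\beta/2}\Phi(x)=x^{\beta(1-\theta)-1/2}(1-x)^{-a}$$
belongs to $L^2(0,1)$, and $Bg=g$.

Let $\chi$ be the indicator function of $\{x:x^\beta>\sigma\}$, and put $V(x)=x^{-\beta}\chi(x)g(x)$. Direct integration gives
$$c\sigma^{-\theta}\le\|V\|\le C\sigma^{-\theta},\qquad\|(1-\chi)g\|\le C\sigma^{1-\theta},\qquad\langle u_0,V\rangle=\int_0^1\chi g\,dx\ge c .$$
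Moreover,
$$T^*V=(I-B)\chi g=-(I-B)(1-\chi)g,\qquad TV=(I+B)\chi g,$$
and $\langle TV,V\rangle=\langle PV,V\rangle\ge\sigma\|V\|^2$. So $v_\sigma=V/\|V\|$ satisfies (4.6).

Finally, take $\sigma=\eta/4$. Then
$$c\eta^\theta\le\langle u_0,v_\sigma\rangle=\langle(T+\eta I)^{-1}u_0,(T^*+\eta I)v_\sigma\rangle\le C\eta\,\|(T+\eta I)^{-1}u_0\|,$$
which is (4.7). $\square$

**Remark 4.1.** For the single equation $Tx=f$, the regularization error with exact data is $\eta\|(T+\eta I)^{-1}u\|$, and the data error is at most $\delta/\eta$. Let $1<\tau<2$. By (4.4), the source condition $u\in\mathcal R(|T|^s)$ gives the optimal order $\delta^{s/(s+1)}$ (see [8]) for every $s<\theta(\tau)$. This range equals $\mathcal R((T^*)^s)$ by [13]. For general monotone operators, [18] gives this order for $s<\frac12$. By (4.7), even $s=1$ does not give a regularization error better than $\eta^\theta$ on $\mathcal M_\tau$.

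## 5. Convergence rate results

The cone condition controls $T^*h$, whereas the source condition calls for a bound on $Th$. To bridge this gap, we join $u$ to $0$ by a chain whose increments lie in $\mathcal R(T)$.

**Theorem 5.1.** *Assume that the system is $\tau$-admissible. Then*
$$\|x_\alpha^\delta-x^0\|\le C\Big(\alpha^\nu+\frac\delta\alpha\Big),\qquad0<\alpha\le1 .$$

*Proof.* By Lemma 3.2(2), it suffices to prove that $\|h[u]\|\le C\alpha^\nu$ for small $\alpha$. If $\tau\le1$, we may replace $\tau$ by a number slightly larger than $1$ without changing $\nu=\frac12$. So assume $\tau>1$, that is, $\frac12\le\theta<1$.

Put $\eta_j=2^{-j}$, $q_0=0$, and $q_j=(T+\eta_jI)^{-1}u$ for $j\ge1$. Let $g_j=u-Tq_j$. Then $g_0=u$, and $g_j=\eta_jq_j$ for $j\ge1$. By (4.3),
$$\|q_j\|\le C\eta_j^{\theta-1},\qquad\|g_j\|\le C\eta_j^\theta .$$
The set $\{g_j:j\ge0\}\cup\{0\}$ is compact in $\overline{\mathcal R(T)}$. By Lemma 3.2(4), for small $\alpha$ all the points $x^0+h[g_j]$ lie in the neighborhood where (1.4) holds.

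Choose $m\ge1$ with $\eta_m\le\sqrt{\alpha\varepsilon}<2\eta_m$, and put $M=\max_{0\le j\le m}d(g_j,0)$. Parts (1) and (3) of Lemma 3.2 give
$$\|T^*h[g_j]\|\le C(\alpha\eta_j^\theta+\eta_mM),\qquad0\le j\le m .$$
Since $g_{j-1}-g_j=T(q_j-q_{j-1})$, part (2) gives, for $1\le j\le m$,
$$d(g_{j-1},g_j)^2\le\|q_j-q_{j-1}\|\,\big\|T^*(h[g_{j-1}]-h[g_j])\big\|\le C\eta_j^{\theta-1}\big(\alpha\eta_j^\theta+\eta_mM\big).$$

We take square roots and sum over $j$. Using $d(g_m,0)\le\|g_m\|$ and $\sum_{j\le m}\eta_j^{(\theta-1)/2}\le C\eta_m^{(\theta-1)/2}$, we obtain
$$M\le C\eta_m^\theta+C\sqrt\alpha\sum_{j=1}^m\eta_j^{\theta-1/2}+C\sqrt{\eta_m^\theta M}.$$
By Young's inequality,
$$\|h[u]\|\le M\le C\alpha^{(1+\mu)\theta/2}+C\sqrt\alpha\sum_{j=1}^m\eta_j^{\theta-1/2}.$$
If $\theta>\frac12$, the last sum is bounded. If $\theta=\frac12$, it equals $m=O(\log(1/\alpha))$, and $\sqrt\alpha\log(1/\alpha)=o(\alpha^{(1+\mu)/4})$ because $\mu<1$. In both cases $\|h[u]\|\le C\alpha^\nu$. $\square$

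**Theorem 5.2.** *Assume that the system is $\tau$-admissible and that $A_0$ is linear. If $\tau\ne1$, then*
$$\|x_\alpha^\delta-x^0\|\le C\Big(\alpha^{\nu_L}+\frac\delta\alpha\Big),\qquad0<\alpha\le1 .$$
*If $\tau=1$, the same holds with $\alpha^{\nu_L}\log(2/\alpha)$ in place of $\alpha^{\nu_L}$.*

*Proof.* Here $F=T$. Suppose that $u=Tq+Pq'$, and put $h=h[u]$ and $y=h+\alpha q$. Then (3.1) becomes
$$Ty+\varepsilon G(h)+\alpha h=-\alpha Pq'.$$
Taking the inner product with $y$ gives
$$\langle Py,y\rangle+\varepsilon\lambda\|G(h)\|^2+\alpha\|h\|^2\le\alpha|\langle Pq',y\rangle|+\alpha\varepsilon\|G(h)\|\,\|q\|+\alpha^2\|h\|\,\|q\| .$$
By Young's inequality and $\alpha\le\varepsilon$,
$$\|h\|^2\le C\alpha\big(\langle Pq',q'\rangle+\varepsilon\|q\|^2\big). \tag{5.1}$$

If $\tau\ge2$, we take $q=-\omega$ and $q'=2\omega$, and obtain $\|h\|\le C\sqrt\alpha$.

Let $\tau<2$. From $2\|Qy\|\le\tau(\|Py\|+\|Qy\|)$ for all $y$, and Douglas' lemma, we get $Q=PZ$ with $Z$ bounded. Take
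$$q=(T+\varepsilon I)^{-1}u,\qquad q'=(I-Z)\omega-(I+Z)q .$$
Then $Pq'=u-Tq=\varepsilon q$. Therefore $\langle Pq',q'\rangle=\varepsilon\langle q,q'\rangle\le C\varepsilon(1+\|q\|)^2$, and (5.1) yields
$$\|h\|\le C\sqrt{\alpha\varepsilon}\,(1+\|q\|).$$
It remains to apply (4.3) with $\eta=\varepsilon$, and Lemma 3.2(2). $\square$

Combining these theorems with Lemma 3.3, we obtain the following rates.

**Corollary 5.3.** *For a $\tau$-admissible system, the residual principle (1.3) gives*
$$\|x^\delta_{\alpha(\delta)}-x^0\|=O(\delta^\gamma),\qquad\gamma=\min\{1-p,\ \nu p\}.$$
*The largest value, $\gamma=\nu/(1+\nu)$, occurs at $p=1/(1+\nu)$. If $A_0$ is linear, $\nu$ may be replaced by $\nu_L$, with an additional factor $\log(1/\delta)$ when $\tau=1$.*

## 6. Lower bounds and examples

In every example $x^0=0$ and $f_i=0$, so that $x^+=-u$. The first lemma adds the effect of noise to an example with exact data.

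**Lemma 6.1.** *Let $\nu'>0$. Suppose that a $\tau$-admissible system on $H_1$ satisfies $\|x_\alpha\|\ge c\alpha^{\nu'}$ for all small $\alpha$. Then there are a $\tau$-admissible system on $H_1\oplus\mathbb R^2$ and data $f_i^\delta$ such that*
$$\|x_\alpha^\delta-x^0\|\ge c\Big(\min\{\alpha,1\}^{\nu'}+\frac\delta\alpha\Big)\qquad\text{for all }\alpha,\delta>0. \tag{6.1}$$
*The new system is linear if the given one is.*

*Proof.* Replace each $A_i$ by $(x,s_1,s_2)\mapsto(A_i(x),s_1,0)$, and replace $u$ by $(u,1,0)$. This preserves admissibility. Take $f_0^\delta=(0,0,\delta)$ and $f_i^\delta=0$ for $i\ge1$. The solution of (1.2) is
$$\Big(x_\alpha,\ -\frac{\alpha}{1+N\alpha^\mu+\alpha},\ \frac\delta\alpha\Big).$$
The modulus of the second entry increases with $\alpha$, and (6.1) follows. $\square$

The new system also satisfies $\sum_{i\ge1}(A_i(x^+)-f_i^\delta)\ne0$, the nondegeneracy condition (4.10) of [11].

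**Theorem 6.2.** *For all $\tau>0$, $\mu\in(0,1)$ and $N\ge1$, there are a $\tau$-admissible system of linear equations and data for which (6.1) holds with $\nu'=\nu_L$.*

*Proof.* We first choose a Hilbert space $X$, an operator $T\in\mathcal M_\tau$ on $X$, and $u_0\in\mathcal R(T^*)$ satisfying (4.7).

- For $\tau\le1$, take $X=\mathbb R$, $T=1$ and $u_0=1$.
- For $1<\tau<2$, use Theorem 4.3.
- For $\tau\ge2$, take $X=\ell^2$ and $T=I-\Sigma$, where $\Sigma$ is the right shift. Let $u_0$ be the first basis vector. Then $T-T^*=(I+\Sigma^*)T$, $T^*u_0=u_0$, and $\|(T+\eta I)^{-1}u_0\|^2=1/(\eta(2+\eta))$.

Now let $H_1=\ell^2(X)$, with right shift again denoted by $\Sigma$. Define
$$A_0(y_0,y_1,\dots)=(Ty_0,0,\dots),\qquad A_i=\frac1N(I-\Sigma)\quad(i\ge1),\qquad u=(u_0,0,\dots).$$
Since $\Sigma$ is an isometry, $I-\Sigma$ is $\frac12$-inverse strongly monotone. The system is therefore $\tau$-admissible.

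Equation (1.2) with exact data gives
$$y_0=-\alpha\big(T+(\varepsilon+\alpha)I\big)^{-1}u_0,\qquad y_j=\frac{\varepsilon}{\varepsilon+\alpha}\,y_{j-1}\quad(j\ge1).$$
For $\alpha\le1$ we have $\varepsilon\le\varepsilon+\alpha\le2\varepsilon\le2$. By (4.7),
$$\|x_\alpha\|^2=\frac{(\varepsilon+\alpha)^2}{\alpha(2\varepsilon+\alpha)}\,\|y_0\|^2\ge\frac{\varepsilon}{2\alpha}\,\|y_0\|^2\ge c\,\alpha\,\varepsilon^{2\theta-1}=c\,\alpha^{2\nu_L}.$$
Lemma 6.1 completes the proof. $\square$

**Theorem 6.3.** *For all $\tau>0$, $\mu\in(0,1)$, $N\ge1$ and $\nu'>\nu$, there are a $\tau$-admissible system and data for which (6.1) holds.*

*Proof.* We use direct sums over $k\ge2$. Suppose that the mappings $F_k:X\to X$ are monotone and continuously differentiable, and that $F_k(0)=0$. Suppose also that the operators $T_k=F_k'(0)$ are uniformly bounded, and that
$$\sum_k\sup_{x\in X}\|F_k'(x)-T_k\|<\infty,\qquad\|F_k(x)-T_k^*x\|\le\tau\|F_k(x)\|\quad\text{for all }x\in X. \tag{6.2}$$
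Then $A_0=\bigoplus_kF_k$ is monotone on $\ell^2(X)$. It is continuously differentiable, because the series for its derivative converges uniformly. Moreover, $A_0'(0)=\bigoplus_kT_k$, and the cone condition in (1.4) holds on the whole space.

Put $\alpha_k=2^{-k}$. For $b>0$ let $\psi_b(\ell)=\ell-b\tanh(\ell/b)$. Then
$$\psi_b(0)=\psi_b'(0)=0,\qquad0\le\psi_b'\le1,\qquad|\psi_b(\ell)-\ell|\le b .$$
For a given small $\alpha$ we shall examine the block with $\alpha_k\le\alpha\le2\alpha_k$.

*Case 1: $\nu=\frac12$.* Let $X=\mathbb R^2$, $\tau_1=\min\{\tau,1\}$ and $b_k=\alpha_k/(4k)$. Define
$$F_k(y,z)=\big(y,\ \alpha_kz+\tau_1\sqrt{\alpha_k}\,\psi_{b_k}(y)\big).$$
The symmetric part of the Jacobian is nonnegative, and $T_k=\operatorname{diag}(1,\alpha_k)$. We have $\|F_k'-T_k\|\le\sqrt{\alpha_k}$ and
$$\|F_k(y,z)-T_k^*(y,z)\|\le\tau_1|y|\le\tau\|F_k(y,z)\|.$$
So (6.2) holds. Take $A_i=0$ for $i\ge1$, and $u=((1/k,0))_k$. Then $u=[A_0'(0)]^*u$.

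In the $k$-th block of $x_\alpha$ we have $|y|=\frac{\alpha}{k(1+\alpha)}\ge2b_k$. Hence
$$|z|=\frac{\tau_1\sqrt{\alpha_k}\,|\psi_{b_k}(y)|}{\alpha_k+\alpha}\ge\frac{\tau_1\sqrt{\alpha_k}}{12k}.$$
Thus $\|x_\alpha\|\ge c\sqrt\alpha/\log(1/\alpha)\ge c\alpha^{\nu'}$ for small $\alpha$.

*Case 2: $\nu<\frac12$.* Then $\tau>1$ and $\nu=(1+\mu)\theta(\tau)/2$. By continuity of $\theta$, we can choose $\tau_0\in(1,\min\{\tau,2\})$ such that $\theta_0=\theta(\tau_0)$ satisfies $(1+\mu)\theta_0/2<\nu'$. Take $T$, $u_0$, $v_\sigma$ and $C_0$ from Theorem 4.3 for $\tau_0$, and put $L=C_0/(\tau-\tau_0)$. Set
$$\sigma_k=\alpha_k^{(1+\mu)/2},\qquad v=v_{\sigma_k},\qquad a_k=\langle Tv,v\rangle,\qquad n_k=L\sigma_k,\qquad b_k=\frac{\alpha_k\langle u_0,v\rangle}{2k}.$$
On $X=L^2(0,1)\oplus\mathbb R$ define
$$F_k(y,z)=\big(T(y-wv),\ n_kw\big),\qquad w=\frac{\psi_{b_k}(\ell)}{a_k},\qquad\ell=\langle y,T^*v\rangle+n_kz .$$

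We check the required properties. Let $\Delta$ denote the difference of the values at two points, and put $\tilde y=y-wv$. Then
$$\langle\Delta F_k,\Delta(y,z)\rangle=\langle T\Delta\tilde y,\Delta\tilde y\rangle+\Delta w\,(\Delta\ell-a_k\Delta w).$$
This is nonnegative, because $a_k\Delta w$ lies between $0$ and $\Delta\ell$. So $F_k$ is monotone.

We have $T_k=T\oplus0$. By (4.6), the gradient of $w$ is bounded uniformly in $k$. Therefore
$$|w|\le C\|(y,z)\|,\qquad\|F_k'-T_k\|\le C(\|Tv\|+n_k)\le C\sigma_k^{\theta_0}. \tag{6.3}$$
Furthermore,
$$F_k(y,z)-T_k^*(y,z)=\big((T-T^*)\tilde y,\ n_kw\big)-(wT^*v,\ 0).$$
Since $\tau_0>1$, the first term has norm at most $\tau_0\|F_k(y,z)\|$. The second has norm at most $(C_0/L)\,n_k|w|\le(\tau-\tau_0)\|F_k(y,z)\|$. So (6.2) holds.

For $i\ge1$, let $A_i$ act in every block by $(y,z)\mapsto(0,z/N)$. Take $u=((u_0/k,0))_k$, which lies in the range of $[A_0'(0)]^*$. The system is $\tau$-admissible.

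The $k$-th block $(y,z)$ of $x_\alpha$ satisfies
$$T(y-wv)+\alpha y=-\frac\alpha k\,u_0,\qquad n_kw+(\alpha^\mu+\alpha)z=0 .$$
We take the inner product of the first equation with $v$, and use
$$\langle T(y-wv),v\rangle=\ell-\psi_{b_k}(\ell)-n_kz.$$
This gives
$$\frac\alpha k\,\langle u_0,v\rangle\le b_k+n_k|z|+\alpha\|y\| .$$
The term $b_k$ is at most half of the left side. By the second equation,
$$n_k|z|\le n_k^2\,\alpha^{-\mu}|w|\le L^2\alpha|w|.$$
It follows from (6.3) and (4.6) that $\|(y,z)\|\ge c\sigma_k^{\theta_0}/k$. Hence, for small $\alpha$,
$$\|x_\alpha\|\ge\frac{c\,\alpha^{(1+\mu)\theta_0/2}}{\log(1/\alpha)}\ge c\,\alpha^{\nu'} .$$

In both cases the theorem follows from Lemma 6.1. $\square$

**Corollary 6.4.** *For the systems and data of Theorem 6.3, and for small $\delta$,*
$$\|x^\delta_{\alpha(\delta)}-x^0\|\ge c\,\delta^{\min\{1-p,\ \nu'p\}},\qquad\inf_{\alpha>0}\|x_\alpha^\delta-x^0\|\ge c\,\delta^{\nu'/(1+\nu')} .$$
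*For those of Theorem 6.2 the same holds with $\nu'=\nu_L$. In particular, none of the exponents in Corollary 5.3 can be increased.*

*Proof.* For the first inequality, insert Lemma 3.3 into (6.1). For the second, distinguish the cases $\alpha\ge\delta^{1/(1+\nu')}$ and $\alpha<\delta^{1/(1+\nu')}$. $\square$

**Remark 6.1.** Suppose that the adjoint is removed from the cone condition in (1.4) and kept in the source condition. Parts (2)–(4) of Lemma 3.2 remain valid. The usual variational argument (compare [10, Theorem 3]) gives, for small $\alpha$,
$$d(u,0)^2\le|\langle\omega,Th[u]\rangle|\le(1+\tau)\|\omega\|\,\|F(h[u])\|\le C\big(\alpha+\sqrt{\alpha\varepsilon}\,d(u,0)\big).$$
Hence $\|x_\alpha-x^0\|=O(\sqrt\alpha)$. The construction in Case 1 above works for all $\tau$ and $\mu$. Its derivative at $x^0$ is self-adjoint, so it satisfies both forms of the cone condition. Under the usual tangential cone condition, the best exponent is therefore $\frac12$ for every $\tau>0$ and $\mu\in(0,1)$.

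**Example 6.5.** Take $\mu=\frac12$, the value used in the computations of [11]. Table 6.1 lists the exponent of $\delta$ for the best choice of $p$. The last two columns cannot be improved by any choice of $\alpha$.

TABLE 6.1. Exponents of $\delta$ for $\mu=1/2$

| $\tau$ | $\theta(\tau)$ | [11, Theorem 4.4] | general $A_0$ | linear $A_0$ |
|---|---|---|---|---|
| $0<\tau<1$ | $1$ | $1/5$ | $1/3$ | $3/7$ |
| $\sqrt2$ | $5/6$ | $1/5$ | $1/3$ | $2/5$ |
| $\sqrt3$ | $7/10$ | $1/5$ | $1/3$ | $3/8$ |
| $2\sin(5\pi/12)$ | $13/22$ | $1/5$ | $39/127$ | $6/17$ |
| $\tau\ge2$ | $1/2$ | $1/5$ | $3/11$ | $1/3$ |
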